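# A short proof of finite-time convergence for continuous-time distributed cooperative learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof that a continuous-time distributed cooperative learning (DCL) algorithm for feedforward neural networks with random weights (FNNRWs) reaches the centralized optimum in finite time. The network is fixed, undirected and connected, the agents start at their local ridge-regression solutions, and the coupling is a signed power with exponent $0<\beta<1$. The proof rests on one identity: the weighted squared distance from the agents to an arbitrary common point equals the global cost of that point, up to a term that depends only on time. It gives an explicit settling-time bound, which is attained by a network of two agents.

**Keywords:** Finite-time convergence; Distributed cooperative learning; Lyapunov method; Feedforward neural networks; Random weights

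## 1. Introduction

In distributed cooperative learning, each agent holds part of a data set and exchanges only model weights with its neighbors. The goal is for all agents to obtain the model that would be trained on the pooled data. Song, Chen and Dai [1] proposed a continuous-time algorithm that does this for FNNRWs in finite time.

Two lines of work lie behind that result. Lu and Tang [2] introduced zero-gradient-sum (ZGS) algorithms and proved exponential convergence for a class of them. Ai, Chen and Xie [3] applied the ZGS strategy to FNNRWs. Separately, Wang and Xiao [4] proved that signed-power coupling produces consensus in finite time. As I recall it, Song and Chen [5] combined the two ideas for convex optimization. A related abstract result is the extinction-time bound of Bungert and Burger [6] for homogeneous gradient flows.

The shortest existing route that I know joins the arguments of [2] and [4]. It shows that the ZGS manifold is invariant, differentiates a Lyapunov function centered at the optimum, and uses the invariance to move the center to the agents' average. It then compares Laplacian quadratic forms and applies a finite-time stability lemma [7].

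This note keeps the Lyapunov function of [2] but leaves its center free. A single differentiation then shows that the function *is* the global cost, shifted by a quantity independent of the center. The optimum is therefore the best center at every time, and no separate invariance argument is needed. The rest is one chain of inequalities and one integration.

**Scope.** The copy of [1] available to me ends with its Section 2. I have reconstructed the algorithm and the convergence theorem from its abstract, introduction, notation and preliminaries, and could not check the printed settling-time constant. To allow for this, Theorem 1 admits arbitrary positive edge weights, any positive split of the regularizer, and vector outputs. Section 5 shows that its numerical constant is best possible. No claim is made about the Runge–Kutta discretization in [1].

Section 2 collects the preliminaries and Section 3 states the learning problem. Section 4 contains the theorem, its proof and a comparison with earlier arguments. Section 5 gives the extremal example, and Section 6 concludes.

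**Notations.** For real matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. For positive definite $H$, we write $\|A\|_H^2=\langle A,HA\rangle$. Throughout, $0<\beta<1$, $p=1+\beta$, and $\|A\|_p^p$ is the sum of the $p$th powers of the absolute values of the entries of $A$. The map
$$\phi(A)=\operatorname{Sig}(A)\odot|A|^\beta$$
replaces each entry $s$ by $\operatorname{sign}(s)|s|^\beta$. It is continuous and odd, and $\langle A,\phi(A)\rangle=\|A\|_p^p$.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be an undirected connected graph on $N\ge2$ agents. Its weights satisfy $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise. A sum over $\{i,j\}$ counts each edge once.

Let $\lambda>0$ be the second smallest eigenvalue of the Laplacian with weights $a_{ij}^{2/p}$. For unit weights this is the usual algebraic connectivity $\lambda_2$ of $\mathcal G$. The Rayleigh characterization of this eigenvalue [8] reads
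$$\lambda\sum_i\|X_i-\bar X\|^2\le\sum_{\{i,j\}}a_{ij}^{2/p}\|X_i-X_j\|^2,\qquad \bar X=\frac1N\sum_iX_i. \tag{1}$$
It holds for real numbers $X_i$, and hence for matrices by summing over entries.

### 2.2. FNNRWs

The hidden parameters of an FNNRW are drawn once and then frozen. With $l$ hidden neurons, $n$ outputs and $M$ samples, the data determine a hidden-output matrix $S\in\mathbb R^{M\times l}$ and a target matrix $Y\in\mathbb R^{M\times n}$. For $K>0$, training means finding the unique minimizer $W^*\in\mathbb R^{l\times n}$ of
$$E^{glob}(W)=\tfrac12\|Y-SW\|^2+\tfrac K2\|W\|^2. \tag{2}$$

### 2.3. An elementary inequality

For finitely many real numbers $u_k$,
$$\sum_ku_k^2\le\Big(\sum_k|u_k|^p\Big)^{2/p}. \tag{3}$$
Indeed, by homogeneity we may assume $\sum_k|u_k|^p=1$. Then $|u_k|\le1$, so $u_k^2\le|u_k|^p$.

## 3. Problem formulation

The rows of $(S,Y)$ are divided among the agents, and agent $i$ holds the block $(S_i,Y_i)$. Choose $\sigma_i>0$ with $\sum_i\sigma_i=K$. Then $E^{glob}=\sum_iE_i$, where
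$$E_i(W)=\tfrac12\|Y_i-S_iW\|^2+\tfrac{\sigma_i}2\|W\|^2 .$$
Put $H_i=S_i^TS_i+\sigma_iI_l$ and $W_i^0=H_i^{-1}S_i^TY_i$. Completing the square gives
$$E_i(C)=E_i(W_i^0)+\tfrac12\|W_i^0-C\|_{H_i}^2\qquad\text{for all }C\in\mathbb R^{l\times n}. \tag{4}$$
Thus $W_i^0$ is what agent $i$ would learn alone. The problem is to bring every agent from $W_i^0$ to $W^*$ by communication along edges.

## 4. Fast convergent DCL algorithm

### 4.1. The algorithm and its convergence

For a gain $\gamma>0$, the algorithm is
$$\dot W_i=\gamma H_i^{-1}\sum_ja_{ij}\,\phi(W_j-W_i),\qquad W_i(0)=W_i^0. \tag{5}$$
Let $\Theta$ be the largest eigenvalue of any of the $H_i$, and let $V_0=\frac12\sum_i\|W_i^0-W^*\|_{H_i}^2$.

**Theorem 1.** *Let $\mathcal G$ be undirected and connected, $\gamma>0$ and $0<\beta<1$. Then (5) has a solution on $[0,\infty)$, and every such solution satisfies $W_1(t)=\dots=W_N(t)=W^*$ for all*
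$$t\ \ge\ T^*:=\frac{2\,V_0^{(1-\beta)/2}}{\gamma(1-\beta)\,(2\lambda/\Theta)^{(1+\beta)/2}}. \tag{6}$$

**Proof.** The right side of (5) is continuous, so solutions exist by Peano's theorem. Take any maximal solution, and for an arbitrary matrix $C$ set
$$V(t,C)=\tfrac12\sum_i\|W_i(t)-C\|_{H_i}^2,\qquad D(t)=\sum_{\{i,j\}}a_{ij}\|W_i(t)-W_j(t)\|_p^p .$$
Since $\phi$ is odd, $C$ cancels between the two ends of each edge:
$$\partial_tV(t,C)=\gamma\sum_{i}\sum_ja_{ij}\langle W_i-C,\phi(W_j-W_i)\rangle=-\gamma D(t).$$
Integrating, and using (4) for the initial value, gives
$$\boxed{\,V(t,C)=E^{glob}(C)-\sum_iE_i(W_i^0)-\gamma\int_0^tD(s)\,ds\,.} \tag{7}$$
Only the first term on the right depends on $C$. Hence $W^*$ minimizes $V(t,\cdot)$ at every time.

Let $v(t)=V(t,W^*)$. Since $\dot v=-\gamma D\le0$, the solution is bounded and so exists on $[0,\infty)$. Compare $W^*$ with the average $\bar W$ of the $W_i(t)$:
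$$2v\le2V(t,\bar W)\le\Theta\sum_i\|W_i-\bar W\|^2\le\frac\Theta\lambda\sum_{\{i,j\}}a_{ij}^{2/p}\|W_i-W_j\|^2\le\frac\Theta\lambda D^{2/p}. \tag{8}$$
The third inequality is (1). The fourth is (3), applied to all entries of the matrices $a_{ij}^{1/p}(W_i-W_j)$.

Suppose $v(t)>0$. Then $v>0$ on $[0,t]$, and on that interval (8) gives
$$\frac d{ds}\,v^{(1-\beta)/2}=-\frac{\gamma(1-\beta)}2\,\frac{D}{v^{p/2}}\le-\frac{\gamma(1-\beta)}2\Big(\frac{2\lambda}\Theta\Big)^{p/2}=:-c .$$
Thus $0<v(t)^{(1-\beta)/2}\le V_0^{(1-\beta)/2}-ct$, which forces $t<T^*$. So for $t\ge T^*$ we have $v(t)=0$, that is, $W_i(t)=W^*$ for all $i$. $\square$

**Remark 1 (edge weights).** If all edge weights are at least $a>0$, then $a_{ij}^{2/p}\ge a^{(1-\beta)/p}a_{ij}$. Hence $\lambda\ge a^{(1-\beta)/p}\lambda_2$, where $\lambda_2$ is the algebraic connectivity for the original weights. In particular, (6) remains valid with $\lambda_2$ in place of $\lambda$ when all edge weights are at least $1$.

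**Remark 2 (a bound that does not involve $W^*$).** By (7), $V_0=\min E^{glob}-\sum_i\min E_i$. Therefore $V_0\le E^{glob}(0)=\frac12\|Y\|^2$, and this estimate can be inserted in (6) before training.

**Remark 3 (other couplings).** Theorem 1 also holds for any continuous odd map $\phi$ with $\langle A,\phi(A)\rangle\ge\|A\|_p^p$, such as the signed power plus a positive multiple of $A$. In the proof, take $D=\sum_{\{i,j\}}a_{ij}\langle W_i-W_j,\phi(W_i-W_j)\rangle$. Then (7) is unchanged, and the right end of (8) can only increase.

### 4.2. Comparative analysis

Several ingredients above are borrowed. The function $V(t,W^*)$, the fact that $W^*$ drops out of its derivative, and the comparison with the average are due to Lu and Tang [2, Eqs. (12), (19), (41)]. The use of (3) with reweighted edges follows Wang and Xiao [4]. The final integration is the usual one for finite-time stability [7].

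The simplification is to apply the cancellation to every center $C$ and to recognize $V(0,\cdot)$ as the global cost. In [2], the first inequality of (8) needs three further steps:

1. The gradient sum $\sum_i\nabla E_i(W_i(t))$ is shown to be conserved.
2. The initial condition is used to show that it vanishes.
3. The Lyapunov function is expanded into cost and gradient terms, so that the vanishing sum allows the center to be moved.

Here that inequality is read off from the derivative computation, which any Lyapunov proof must make anyway. The ZGS property becomes a by-product, obtained by differentiating (7) in $C$.

The proof also dispenses with the tools prepared in [1]: the complete-graph Laplacian relations, Kronecker products, the closed formula for $W^*$, and the finite-time stability lemma. Its only outside inputs are (1) and the basic existence theory for ordinary differential equations.

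One could instead apply [6, Theorem 2.2] after writing (5) as a gradient flow. One would still have to identify the limit with $W^*$ and bound a nonlinear eigenvalue from below, and those tasks are the content of (7) and (8).

Nothing is lost in the constant. Applying (3) to the sum over ordered pairs $(i,j)$ would give $\dot v\le-\frac\gamma2(4\lambda v/\Theta)^{p/2}$ and the settling-time bound
$$\frac{4\,V_0^{(1-\beta)/2}}{\gamma(1-\beta)(4\lambda/\Theta)^{(1+\beta)/2}}=2^{(1-\beta)/2}\,T^* .$$
Theorem 1 implies this bound.

## 5. An extremal example

Take $N=2$, $l=n=1$ and $a_{12}=a>0$. Give each agent one sample, with $S_1=S_2=1$, $\sigma_1=\sigma_2=K/2$ and $Y_1\ne Y_2$. Then $H_1=H_2=\Theta$ and $W^*=(W_1^0+W_2^0)/2$.

The difference $z=W_1-W_2$ satisfies $\dot z=-(2\gamma a/\Theta)\phi(z)$. It first vanishes at
$$T=\frac{\Theta\,|z(0)|^{1-\beta}}{2\gamma a(1-\beta)} .$$
Here $V_0=\Theta z(0)^2/4$ and $\lambda=2a^{2/p}$, so (6) gives $T^*=T$ exactly.

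Consequently, for each $\beta\in(0,1)$, Theorem 1 implies every bound of the form
$$k(\beta)\,\gamma^{-1}V_0^{(1-\beta)/2}(\Theta/\lambda)^{(1+\beta)/2}$$
that is valid for (5) on all connected networks, or on all those with unit weights. The example also shows that $\lambda$ cannot in general be replaced by $\lambda_2$, since $\lambda_2=2a>\lambda$ when $a<1$.

## 6. Conclusion

On a fixed undirected connected network, algorithm (5) preserves the global cost as a function of the center, up to an additive term. This is identity (7). Together with the spectral gap and the comparison of the $\ell^2$ and $\ell^{1+\beta}$ norms, it proves convergence to the centralized optimum within the time (6).
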